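# The $k$-Server Problem under Random-Order Model: Tight Bounds via Average Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the competitive ratio of the $k$-server problem when an unknown, adversarially chosen multiset of requests arrives in random order. We give a polynomial-time randomized algorithm that is $O(\log k)$-competitive on every metric space, whereas the ratio in adversarial order is $\Theta(\log^2 k)$. We first show that the average sensitivity of a simple clustering algorithm bounds the offline server cost from below, which yields a good static placement of the servers. We then give a batch-to-online transformation that competes with every static placement, with no dependence on the size or diameter of the space. Against an offline optimum with $h\le k$ servers, the same algorithm has ratio $O(1+\log\frac{k}{k-h+1})$ for all $h$ simultaneously, and this is tight. We also obtain a constant ratio for the infinite server problem.

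## 1 Introduction

In the $k$-server problem (Manasse et al., 1988), requests appear one at a time in a metric space. Each must be visited by one of $k$ servers, and the cost is the total distance traveled. The randomized competitive ratio was long conjectured to be $\Theta(\log k)$, as it is for paging. For adversarial requests it is in fact $\Theta(\log^2 k)$ (Bubeck et al., 2023; OpenAI, 2026). Two recent papers recover $O(\log k)$ when the requests are i.i.d. from a distribution known to the algorithm (arXiv:2612.20155; arXiv:2612.11992).

The random-order model lies between these settings. The adversary chooses the requests, the algorithm is told nothing about them, and only their order is random. To our knowledge, the best bounds in this model were those inherited from the two extremes, $\Omega(\log k)$ and $O(\log^2 k)$.

We close this gap by proving an $O(\log k)$ bound on every metric space, including infinite and unbounded ones. If the servers start at a common point, the bound has no additive term. More generally, the optimal ratio against $h\le k$ offline servers is
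$$\Theta\Big(1+\log\frac{k}{k-h+1}\Big).$$
In particular, twice as many servers suffice for a constant ratio. In adversarial order, no number of extra servers does (Bienkowski et al., 2020).

Our analysis has a parallel in the idea of Dong and Yoshida (2023) that, in random order, the cost incurred on one arrival can be compared with the effect of deleting one point from the input of a batch algorithm. They use this to bound regret from above. We bound the offline optimum from below. We exhibit a clustering algorithm whose sensitivity to the deletion of a request is at most the expected travel and idle time that any schedule spends on that request. The derivative of this sensitivity in a scale parameter is the clustering cost, so a cheap schedule implies a cheap clustering. We then track such a clustering online by re-solving a batch problem on the observed requests, following their transformation, while paying for every change of solution.

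## 2 Related Works

**Average sensitivity.** The notion is due to Varma and Yoshida (2021), and Yoshida and Ito (2022) studied it for clustering. Dong and Yoshida (2023) converted offline algorithms of low average sensitivity into random-order learners with low approximate regret and few changes of solution. Sakaue and Yoshida (2026) derived small-loss bounds in the same framework. These reductions require bounded losses. For $k$-server they would leave an additive term that grows with both the diameter and the number of requests. Their benchmark is also a fixed solution, whereas ours moves and knows the future.

**Adversarial $k$-server.** The deterministic ratio is $k$ (Coester et al., 2026). The randomized lower bound $\Omega(\log^2k)$ of Bubeck et al. (2023) was matched by OpenAI (2026). For paging, the ratio is $\Theta(\log k)$ (Fiat et al., 1991), and it is $\Theta(1+\log\frac{k}{k-h+1})$ against $h$ servers (Young, 1991). On general metrics, Bienkowski et al. (2020) proved a lower bound that grows with $h$ regardless of $k$. This also rules out a competitive algorithm for the infinite server problem of Coester et al. (2017).

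**Stochastic $k$-server.** Dehghani et al. (2017) approximated the best *online* policy for known distributions. The two papers closest to ours compare with the offline optimum, for a known i.i.d. distribution on a finite metric. The first (arXiv:2612.20155) shows that keeping the servers at a $k$-median solution is $O(\log k)$-competitive. The second (arXiv:2612.11992) obtains the ratio $(2+o(1))\log k$. Our Theorem 4.1 is a counterpart of the first result that allows sampling without replacement and resource augmentation, and that also bounds the cost of reaching the centers.

**Clustering and facility location.** We borrow the exponential shifts of Miller et al. (2013), the metric transform of Marczewski and Steinhaus (1958), and the rounding method of Charikar et al. (2002). The first stage of our algorithm is the facility location rule of Meyerson (2001). We analyze it with a symmetrization in the style of Arthur and Vassilvitskii (2007).

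## 3 Preliminaries

Let $(M,d)$ be a metric space with a distinguished point $o$. We write $|x|=d(o,x)$, $a_+=\max\{a,0\}$ and $[n]=\{1,\dots,n\}$. For integers $1\le a\le b$, let
$$L(a,b)=1+\ln\frac{b}{b-a+1}.$$
All constants hidden in asymptotic notation are absolute.

### 3.1 Offline clustering

For finite multisets $C,X$ of points, let
$$\|C\|=\sum_{c\in C}|c|,\qquad \ell(C,X)=\sum_{x\in X}d(x,C).$$
Thus $\|C\|$ is the cost of sending servers from $o$ to $C$, and $\ell$ is the $k$-median loss. We use the following variant of the rounding of Charikar et al. (2002), which tolerates half an extra center. Proofs omitted from the main text are in the appendix.

**Lemma 3.1.** *Let $(P,\delta)$ be a finite pseudometric space, let $w_i,g_i\ge0$ for $i\in P$, and let $m\ge1$ be an integer. Suppose that $0\le z_{ij}\le y_j$, that $\sum_jz_{ij}=1$ for all $i$, and that $\sum_jy_j\le m+\frac12$. Then one can find in polynomial time a nonempty set $Z\subseteq P$ of at most $m$ points with*
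$$\sum_{j\in Z}g_j\le2\sum_jg_jy_j,\qquad \sum_iw_i\,\delta(i,Z)\le20\sum_{i,j}w_iz_{ij}\,\delta(i,j).$$

**Lemma 3.2.** *There is a deterministic polynomial-time algorithm $\mathcal B$ that, given a multiset $Y$, returns a multiset $Z$ of exactly $k$ points such that, for every nonempty multiset $C$ of at most $k$ points of $M$,*
$$\|Z\|+\ell(Z,Y)\le40\big(\|C\|+\ell(C,Y)\big).$$

### 3.2 The $k$-server problem with random-order model

The adversary chooses $X=(x_1,\dots,x_n)\in M^n$. Repeated points count as distinct requests. The requests arrive in a uniformly random order $v_1,\dots,v_n$, and $X_t=(v_1,\dots,v_t)$. The algorithm knows neither $X$ nor $n$. Until Section 6, all servers start at $o$.

We write $\mathrm{ALG}(X)$ for the expected cost of the algorithm. We write $\mathrm{OPT}_h(X)$ for the expected cost of the best schedule with $h$ servers that knows the whole arrival sequence. A *round trip* moves a server to the request and back.

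### 3.3 Average sensitivity

Let $X^{(i)}$ be $X$ with request $i$ deleted, and let $\mathrm{TV}$ denote total variation distance.

**Definition 3.3** (Varma and Yoshida, 2021; Yoshida and Ito, 2022). The *sensitivity* of a randomized algorithm $\mathcal A$ to request $i$ is $\mathrm{TV}(\mathcal A(X),\mathcal A(X^{(i)}))$. Its *average sensitivity* on $X$ is the mean of this quantity over $i\in[n]$.

## 4 A Static Solution via Average Sensitivity

This section compares the offline optimum with a fixed placement of servers.

**Theorem 4.1.** *For every $X$ and all integers $1\le h\le m$, there is a multiset $C$ of $m$ points with*
$$\|C\|\le8\,\mathrm{OPT}_h(X),\qquad \ell(C,X)=O(L(h,m))\cdot\mathrm{OPT}_h(X).$$

Fix $\lambda>0$, which will serve as the price of a server. Define
$$f_i=\lambda+|x_i|,\qquad d_{ij}=d(x_i,x_j),\qquad \rho_{ij}=\frac{2d_{ij}}{f_i+f_j+d_{ij}}.$$
Since $|f_i-f_j|\le d_{ij}$, we have
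$$\frac{d_{ij}}{f_i+d_{ij}}\le\rho_{ij}\le\frac{d_{ij}}{f_i}.\tag{1}$$
The function $\rho$ is the Steinhaus transform of $d$. It is a pseudometric, because $f_l+d_{jl}\ge f_j$ and $f_i+d_{ij}\ge f_j$ give
$$\rho_{il}\le\frac{2(d_{ij}+d_{jl})}{f_i+f_l+d_{ij}+d_{jl}}\le\rho_{ij}+\rho_{jl}.$$
Algorithm 1 is the clustering of Miller et al. (2013) applied to $\rho$. It is used only in the analysis.

> **Algorithm 1: Clustering by random shifts**
>
> **Input:** requests $X$ and parameters $\lambda,\theta>0$.
> 1. Draw independent exponential variables $A_1,\dots,A_n$ of mean $1$.
> 2. For each $i$, let $\pi(i)=\arg\min_{j\in[n]}(\theta\rho_{ij}+A_j)$.
> 3. Return the set of centers $S=\{i:\pi(i)=i\}$.

The minimizers are almost surely unique. Let $s_i(\theta)$ be the sensitivity of Algorithm 1 to request $i$. The next lemma shows that it determines both the number of centers and the clustering cost.

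**Lemma 4.2.** *Almost surely, $\pi(i)\in S$ for all $i$. Moreover,*
$$s_i(\theta)=\Pr[i\in S]=\int_0^\infty\exp\Big(-\sum_{j\in[n]}(a-\theta\rho_{ij})_+\Big)da,\qquad s_i'(\theta)=\mathbb E[\rho_{i\pi(i)}],$$
*and for every $Q\ge1$,*
$$s_i'(1)\le eQ\big(s_i(2)-s_i(1)\big)+4e^{-Q/2}s_i(1).\tag{2}$$

We also need an elementary comparison of uniform and exponential waiting times. It is important that it loses no constant factor.

**Lemma 4.3.** *For all $a_1,\dots,a_q\ge0$,*
$$\int_0^1\prod_{j=1}^q\big(1-(r-a_j)_+\big)\,dr\ \ge\ \int_0^\infty\exp\Big(-r-\sum_{j=1}^q(r-a_j)_+\Big)dr.$$

We can now relate the weighted total sensitivity $G(\theta)=\sum_if_is_i(\theta)$ to the offline optimum.

**Lemma 4.4.** *For all $\lambda,\theta>0$, we have $G(\theta)\le h\lambda+(1+2\theta)\,\mathrm{OPT}_h(X)$.*

*Proof.* Generate the order from independent uniform arrival times $U_1,\dots,U_n\in[0,1)$. Take an optimal schedule for this order, of cost $\mathrm{opt}$, and assign each request to a server that serves it.

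Arrange the requests of each server cyclically by arrival time, and let $i^-$ be the predecessor of $i$. Define the idle time $\gamma_i=(U_i-U_{i^-})\bmod1$, with $\gamma_i=1$ if $i^-=i$.

Closing a path into a cycle at most doubles its length. Hence (1) gives
$$\sum_if_i\rho_{ii^-}\le\sum_id_{ii^-}\le2\,\mathrm{opt}.$$
The idle times of each server that is used sum to $1$. Also, $|x_i|$ is at most the distance traveled by the server of $i$. Therefore
$$\sum_if_i\gamma_i\le h\lambda+\mathrm{opt}.$$

Whichever predecessor the schedule chooses,
$$\theta\rho_{ii^-}+\gamma_i\ \ge\ W_i:=\min\Big\{1,\ \min_{j\ne i}\big(\theta\rho_{ij}+((U_i-U_j)\bmod1)\big)\Big\}.$$
Thus $\sum_if_iW_i\le h\lambda+(1+2\theta)\,\mathrm{opt}$. For fixed $i$, the variables $(U_i-U_j)\bmod 1$ with $j\ne i$ are independent and uniform. By Lemmas 4.3 and 4.2,
$$\mathbb E[W_i]=\int_0^1\prod_{j\ne i}\big(1-(r-\theta\rho_{ij})_+\big)\,dr\ge s_i(\theta).$$
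Taking expectations proves the lemma. ∎

*Proof of Theorem 4.1.* Write $\mathrm{OPT}=\mathrm{OPT}_h(X)$, $R=m/(m-h+1)$ and $L=1+\ln R$. If $\mathrm{OPT}=0$, all requests are at $o$ and we take $m$ copies of $o$. Assume $\mathrm{OPT}>0$. Below, $S$ and $\pi$ refer to $\theta=1$, and we identify indices with their points.

*Choosing the price.* The function $N(\lambda)=\mathbb E|S|=\sum_is_i(1)$ is continuous. It tends to $1$ as $\lambda\to\infty$, since $\rho\to0$. Let $\lambda$ be the smallest value with $\lambda\ge\mathrm{OPT}/m$ and $N:=N(\lambda)\le m+\frac12$. Note that $G(1)=\lambda N+\mathbb E\|S\|$. We claim that
$$h\lambda\le\lambda N+\mathrm{OPT},\qquad (m-h+\tfrac12)\lambda\le3\,\mathrm{OPT}.\tag{3}$$
Both are immediate if $\lambda=\mathrm{OPT}/m$. Otherwise $N=m+\frac12$. The first then holds because $h\le N$, and the second follows from $\lambda N\le G(1)\le h\lambda+3\,\mathrm{OPT}$.

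*Bounding the clustering cost.* Lemma 4.4 and (3) give
$$\begin{aligned}
\mathbb E\|S\|&=G(1)-\lambda N\le4\,\mathrm{OPT},\\
G(2)-G(1)&\le h\lambda+5\,\mathrm{OPT}-\lambda N\le6\,\mathrm{OPT},\\
G(1)&\le h\lambda+3\,\mathrm{OPT}\le9R\cdot\mathrm{OPT}.
\end{aligned}$$
Multiply (2) by $f_i$, sum over $i$, and take $Q=2L$. This yields
$$\sum_if_i\,\mathbb E[\rho_{i\pi(i)}]=G'(1)\le(12eL+36/e)\,\mathrm{OPT}\le46L\cdot\mathrm{OPT}.$$

*Rounding.* Apply Lemma 3.1 to $([n],\rho)$ with
$$w_i=f_i,\qquad g_j=|x_j|,\qquad y_j=\Pr[j\in S],\qquad z_{ij}=\Pr[\pi(i)=j].$$
We obtain a set $Z$ of at most $m$ requests with $\|Z\|\le8\,\mathrm{OPT}$ and $\sum_if_i\rho(i,Z)\le920L\cdot\mathrm{OPT}$. Let $C$ be $Z$ padded with copies of $o$ to exactly $m$ points, so that $\|C\|=\|Z\|$.

It remains to return to the metric $d$. We have $d(o,C)\le\|C\|/m\le8\lambda$, so $D_i:=d(x_i,C)\le|x_i|+8\lambda\le8f_i$. By (1),
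$$\rho(i,Z)\ge\frac{D_i}{f_i+D_i}\ge\frac{D_i}{9f_i}.$$
Hence $\ell(C,X)\le9\sum_if_i\rho(i,Z)=O(L)\cdot\mathrm{OPT}$. ∎

## 5 Batch-to-Online Transformation with Movement Costs

We next compete online with every static placement.

**Theorem 5.1.** *Algorithm 3 uses $k$ servers. For every $X$ and every multiset $C$ of $m$ points with $1\le m\le k$, it satisfies*
$$\mathrm{ALG}(X)=O\big(L(m,k)\,\|C\|+\ell(C,X)\big).$$

Here the logarithm multiplies only $\|C\|$, while in Theorem 4.1 it appears only in the bound on $\ell(C,X)$. The two logarithms therefore add when the theorems are combined.

The transformation of Dong and Yoshida (2023) would place the servers at $\mathcal B(X_{t-1})$ at time $t$. Even if we recompute only at powers of two, each of the $\log n$ recomputations may cost about $\|C\|$ in movement. We therefore start with a stage that only deploys new servers, and switch to recomputation when they run out. We show that only $O(L(m,k))$ recomputations then remain in expectation.

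Algorithm 2 takes a guess $\Lambda$ of the target cost. We use the convention $d(x,\emptyset)=\infty$.

> **Algorithm 2: Deploy, then recompute**
>
> **Input:** a guess $\Lambda>0$. Set $\lambda=\Lambda/k$, $f(x)=\lambda+|x|$ and $F=\emptyset$.
>
> **Stage 1.** At time $t$, *select* $v_t$ with probability $\min\{1,d(v_t,F)/f(v_t)\}$.
> 1. If $v_t$ is not selected, serve it by a round trip from the nearest point of $F$.
> 2. If it is selected and $|F|<k$, send an unused server from $o$ to $v_t$ and add $v_t$ to $F$.
> 3. If it is selected and $|F|=k$, set $T=t$ and pass this request to Stage 2.
>
> **Stage 2.** At time $t\ge T$, let $j$ satisfy $2^j<t\le2^{j+1}$.
> 1. If $t=T$ or $t=2^j+1$, move all servers to $o$ and then to $Z_j=\mathcal B(X_{2^j})$.
> 2. Serve $v_t$ by a round trip from the nearest point of $Z_j$.

For the analysis, continue the selection process of Stage 1 to the end of the input, with no limit on $|F|$. Then $T$ is the time of the $(k+1)$-st selection, or $\infty$ if there is none. Let $\varphi_t=\min\{d(v_t,F),f(v_t)\}$, where $F$ is taken just before time $t$.

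Partition $X$ into $m$ *clusters* by assigning each request to a nearest member of $C$, with ties fixed in advance. A request is *late* if an earlier request of its cluster was selected.

**Lemma 5.2.** *Let $\lambda\ge0$ be such that $f>0$ on $X$. For every $\tau\in[n]$, the unlimited selection process satisfies*
$$\mathbb E\sum_{t\le\tau:\ v_t\text{ late}}\varphi_t\le\frac{4\tau}{n}\,\ell(C,X),\qquad \mathbb E\sum_{t\le n}\varphi_t\le m\lambda+\|C\|+5\,\ell(C,X).$$

Let $I_j$ be the *block* of requests that arrive at times $2^j<t\le\min\{2^{j+1},n\}$, for $j\ge0$ with $2^j<n$. For $c\in C$, let $a_{c,j}$ and $b_{c,j}$ count the requests of its cluster in $X_{2^j}$ and in $I_j$, respectively. The next lemma takes the place of a bounded-loss assumption.

**Lemma 5.3.** *For every $c\in C$, we have $\sum_j\mathbb E[(b_{c,j}-2a_{c,j})_+]=O(1)$.*

**Lemma 5.4.** *There is an absolute constant $K$ such that Algorithm 2 has expected cost at most $K\Lambda$ whenever $\Lambda\ge L(m,k)\|C\|+\ell(C,X)$.*

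*Proof.* Write $R=k/(k-m+1)$.

*Stage 1.* A round trip at time $t$ costs $2\varphi_t$. A deployment has probability $\varphi_t/f(v_t)$ and costs at most $2f(v_t)$, including the return to $o$ at time $T$. By Lemma 5.2, the expected total is at most $4\,\mathbb E\sum_t\varphi_t=O(\Lambda)$.

*The number of recomputations.* At most $m$ selected requests are not late. Thus $T\le\tau$ requires at least $k-m+1$ late selections by time $\tau$. A request is selected with probability at most $\varphi_t/\lambda$. By Lemma 5.2 and Markov's inequality,
$$\Pr[T\le\tau]\le\frac{4\tau\,\ell(C,X)}{n\lambda(k-m+1)}\le\frac{4R\tau}{n}\qquad(\tau\in[n]).$$
Call a block *active* if Stage 2 serves any of its requests. The expected number of active blocks is at most
$$\sum_{j:\,2^j<n}\min\Big\{1,\frac{8R\,2^j}{n}\Big\}\le\log_2R+6=O(L(m,k)).\tag{4}$$

*The cost of a block.* The triangle inequality gives
$$\ell(Z_j,I_j)\le\ell(C,I_j)+\sum_cb_{c,j}\,d(c,Z_j),\qquad \sum_ca_{c,j}\,d(c,Z_j)\le\ell(C,X_{2^j})+\ell(Z_j,X_{2^j}).$$
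Since $Z_j$ has exactly $k$ points, Lemma 3.2 gives
$$d(c,Z_j)\le|c|+\|Z_j\|/k\le|c|+40\Lambda/k.$$
An active block costs at most $2\|Z_j\|+2\ell(Z_j,I_j)$, including the later return to $o$. Use $b_{c,j}\le2a_{c,j}+(b_{c,j}-2a_{c,j})_+$ and apply Lemma 3.2 again. The cost is then at most
$$160\|C\|+164\,\ell(C,X_{2^j})+2\,\ell(C,I_j)+2\sum_c(b_{c,j}-2a_{c,j})_+\Big(|c|+\frac{40\Lambda}{k}\Big).$$

We sum the first term over active blocks and the other terms over all blocks.

- The first contributes $O(L(m,k)\|C\|)$ in expectation, by (4).
- The second and third contribute $O(\ell(C,X))$, because $\mathbb E\,\ell(C,X_{2^j})=2^j\ell(C,X)/n$ and the blocks are disjoint.
- The last contributes $O(\|C\|+m\Lambda/k)$, by Lemma 5.3.

Each of these is $O(\Lambda)$. ∎

We remove the guess by the usual doubling method.

> **Algorithm 3: Random-order $k$-server**
>
> Set $\Lambda=0$, and let $x$ be the first request different from $o$. Repeat the following *epoch* until the input ends.
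> 1. Serve $x$ by a round trip from $o$, and set $\Lambda\leftarrow\max\{2\Lambda,|x|\}$.
> 2. Follow a fresh copy of Algorithm 2 with guess $\Lambda$ on the subsequent requests.
> 3. If handling a request would raise the cost of this copy above $4K\Lambda$, do not make those moves. Let $x$ be that request, return all servers to $o$, and start the next epoch.

*Proof of Theorem 5.1.* Let $V=L(m,k)\|C\|+\ell(C,X)$. An epoch with guess $\Lambda$ costs at most $(8K+2)\Lambda$, since the return to $o$ costs no more than the moves of the copy.

Each guess is at least twice the previous one, so the guesses below $V$ sum to at most $2V$. Every request satisfies $|x|\le V$. Hence the first guess that reaches $V$ is at most $2V$, and each later guess is exactly twice its predecessor.

Condition on the history up to the start of a copy of Algorithm 2. The remaining requests form a submultiset of $X$ in uniformly random order. If $\Lambda\ge V$, Lemma 5.4 and Markov's inequality show that the copy is abandoned with probability at most $1/4$. Therefore
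$$\mathrm{ALG}(X)\le(8K+2)\Big(2V+2V\sum_{i\ge0}2^i4^{-i}\Big)=O(V).\qquad∎$$

## 6 Online $(h,k)$-Server

### 6.1 Problem setup

The algorithm has $k$ servers and the offline optimum has $h\le k$. The case $h=k$ is the $k$-server problem. We now allow arbitrary initial positions. Let $\Delta_0$ be the diameter of the set of all initial positions, online and offline.

### 6.2 Method and results

The algorithm picks one of its initial positions as $o$, gathers its servers there, and runs Algorithm 3. It uses only distances among the initial positions and the requests seen so far. Its time per request is polynomial in $k$ and the size of the input seen so far.

**Theorem 6.1.** *On every metric space, for every $X$ and every $h\le k$,*
$$\mathrm{ALG}(X)\le O\Big(1+\log\frac{k}{k-h+1}\Big)\cdot\big(\mathrm{OPT}_h(X)+k\Delta_0\big).$$
*In particular, for $k\ge2$, the random-order $k$-server problem has an $O(\log k)$-competitive algorithm.*

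*Proof.* Gathering costs at most $k\Delta_0$, and starting the offline servers at $o$ raises their cost by at most $h\Delta_0$. We may therefore assume that all servers start at $o$.

Let $m=\lfloor(h+k)/2\rfloor$. Both $m-h+1$ and $k-m+1$ are at least $(k-h+1)/2$. Hence $L(h,m)$ and $L(m,k)$ are at most $L(h,k)+\ln2$. Apply Theorem 5.1 to the multiset $C$ of Theorem 4.1:
$$\mathrm{ALG}(X)=O\big(L(m,k)+L(h,m)\big)\,\mathrm{OPT}_h(X)=O(L(h,k))\,\mathrm{OPT}_h(X).\qquad∎$$

The classical paging lower bound (Fiat et al., 1991; Young, 1991) shows that this is tight. We recall its proof in Appendix D to confirm that it holds in random order.

**Proposition 6.2.** *For all $h\le k$, on a suitable uniform metric, every randomized algorithm has random-order competitive ratio $\Omega(L(h,k))$, even if an arbitrary additive constant is allowed.*

**Remark 6.1.** By conditioning on the multiset of requests, Theorem 6.1 extends to every exchangeable sequence. This includes i.i.d. requests from an unknown distribution. The algorithms of arXiv:2612.20155 and arXiv:2612.11992 described in Section 2 are given the distribution. In their setting they retain two advantages: the first is deterministic, and the second has a much smaller constant.

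## 7 Online Infinite Server

In the infinite server problem (Coester et al., 2017), both the algorithm and the optimum have unlimited servers at $o$. Here Stage 1 alone suffices, with $\lambda=0$.

**Theorem 7.1.** *On every metric space, the random-order infinite server problem has an algorithm with $\mathrm{ALG}(X)=O(1)\cdot\mathrm{OPT}_\infty(X)$.*

*Proof.* Requests at $o$ are free, so we discard them. Run Stage 1 with $f(x)=|x|$ and no limit on $|F|$. By Lemma 5.2, its expected cost is at most $3\,\mathbb E\sum_t\varphi_t\le3\|C\|+15\,\ell(C,X)$ for every $C$. Since $\mathrm{OPT}_\infty(X)=\mathrm{OPT}_n(X)$, Theorem 4.1 with $h=n$ and $m=2n$ finishes the proof. ∎

**Remark 7.1.** In adversarial order, no algorithm has a finite ratio on general metrics (Bienkowski et al., 2020).

## 8 Conclusion

In random order, the $(h,k)$-server problem on general metrics has the same competitive ratio as paging, up to a constant factor. The proof bounds the offline optimum through the average sensitivity of a clustering algorithm, and then tracks a static solution by a batch-to-online transformation. We leave open whether the algorithm can be made deterministic, and whether the additive term for distinct initial positions can be removed.

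## References

- D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. *SODA*, 2007.
- arXiv:2612.11992. The competitive ratio of stochastic $k$-server. 2026.
- arXiv:2612.20155. The randomized $k$-server conjecture is true, for i.i.d. requests. 2026.
- M. Bienkowski, J. Byrka, C. Coester, and Ł. Jeż. Unbounded lower bound for $k$-server against weak adversaries. *STOC*, 2020.
- S. Bubeck, C. Coester, and Y. Rabani. The randomized $k$-server conjecture is false! *STOC*, 2023.
- M. Charikar, S. Guha, É. Tardos, and D. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. *JCSS*, 2002.
- C. Coester, E. Koutsoupias, and P. Lazos. The infinite server problem. *ICALP*, 2017.
- C. Coester, E. Koutsoupias, and M. Zbysiński. The $k$-server conjecture is true. arXiv:2609.15979, 2026.
- S. Dehghani, S. Ehsani, M. Hajiaghayi, V. Liaghat, and S. Seddighin. Stochastic $k$-server: How should Uber work? *ICALP*, 2017.
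- J. Dong and Y. Yoshida. A batch-to-online transformation under random-order model. *NeurIPS*, 2023.
- A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator, and N. Young. Competitive paging algorithms. *Journal of Algorithms*, 1991.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- M. Manasse, L. McGeoch, and D. Sleator. Competitive algorithms for on-line problems. *STOC*, 1988.
- E. Marczewski and H. Steinhaus. On a certain distance of sets and the corresponding distance of functions. *Colloquium Mathematicum*, 1958.
- A. Meyerson. Online facility location. *FOCS*, 2001.
- G. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.
- OpenAI. Squared-logarithmic randomized $k$-server on arbitrary metrics. Preprint, github.com/openai/math, 2026.
- S. Sakaue and Y. Yoshida. From average sensitivity to small-loss regret bounds under random-order model. arXiv:2602.09457, 2026.
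- N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. *SODA*, 2021.
- Y. Yoshida and S. Ito. Average sensitivity of Euclidean $k$-clustering. *NeurIPS*, 2022.
- N. Young. On-line caching as cache size varies. *SODA*, 1991.

## A Proofs for Section 3

*Proof of Lemma 3.1.* Let $r_i=\sum_jz_{ij}\delta(i,j)$ and $\Gamma=\sum_iw_ir_i$. Build a set $J$ by scanning $P$ in nondecreasing order of $r_i$. If some $j\in J$ has $\delta(i,j)\le8r_i$, attach $i$ to $j$. Otherwise add $i$ to $J$ and attach it to itself.

Let $\bar w_j$ be the total weight attached to $j$. Then $\sum_{j\in J}\bar w_jr_j\le\Gamma$, and distinct $j,j'\in J$ satisfy $\delta(j,j')>8\max\{r_j,r_{j'}\}$. For every $Z$,
$$\sum_iw_i\delta(i,Z)\le8\Gamma+\sum_{j\in J}\bar w_j\delta(j,Z).\tag{5}$$

The closed balls of radius $2r_j$ around the points $j\in J$ are disjoint. Each has $y$-mass at least $1/2$, by Markov's inequality. Let $\hat\jmath$ minimize $g$ in the ball of $j$. Then $\sum_{j\in J}g_{\hat\jmath}\le2\sum_{i\in P}g_iy_i$. If $|J|\le m$, take $Z=\{\hat\jmath:j\in J\}$, for which (5) is at most $10\Gamma$.

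Otherwise let $s=|J|-m\ge1$. Put $\delta_j=\delta(j,J\setminus\{j\})$ and $u_j=2r_j/\delta_j<1/4$. The open balls of radius $\delta_j/2$ are disjoint and have $y$-mass at least $1-u_j$. Hence
$$\sum_{j\in J}u_j\ge|J|-m-\tfrac12\ge s/2.$$

Properly two-color a minimum spanning tree of $J$. Each $j$ has a tree neighbor at distance $\delta_j$, and that neighbor has the other color. One color class $J'$ has $\sum_{j\in J'}4u_j\ge s$. Since $4u_j\le1$, this class has at least $s$ elements. For the same reason, the set $D$ of its $s$ elements with the smallest values $\bar w_j\delta_j$ satisfies
$$\sum_{j\in D}\bar w_j\delta_j\le\sum_{j\in J'}4u_j\bar w_j\delta_j\le8\Gamma.$$

Take $Z=\{\hat\jmath:j\in J\setminus D\}$. For $j\in D$, its neighbor $j'$ at distance $\delta_j$ lies outside $D$, so $\delta(j,Z)\le\delta_j+2r_{j'}\le\frac54\delta_j$. Thus (5) is at most $8\Gamma+2\Gamma+10\Gamma$. ∎

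*Proof of Lemma 3.2.* Let $P$ consist of the requests of $Y$, each of weight $1$, and the point $o$, of weight $0$. Solve the linear program that minimizes $\sum_j|j|y_j+\sum_{i,j}w_iz_{ij}d(i,j)$ under the constraints of Lemma 3.1 with $m=k$. Round the solution by that lemma, and pad it with copies of $o$. Then $\|Z\|+\ell(Z,Y)$ is at most $20$ times the value of the program.

Given $C$, replace each $c$ by a nearest point $c'\in P$. For every $x\in P$, including $x=o$, we have $d(x,c')\le2d(x,c)$. So the value of the program is at most $2(\|C\|+\ell(C,Y))$. ∎

## B Proofs for Section 4

*Proof of Lemma 4.2.* Suppose that $\pi(i)=j$ and $\pi(j)=l\ne j$. Then
$$\theta\rho_{il}+A_l\le\theta\rho_{ij}+\theta\rho_{jl}+A_l<\theta\rho_{ij}+A_j,$$
which is a contradiction. Hence $\pi(i)\in S$.

Couple the runs on $X$ and $X^{(i)}$ by using the same shifts. If $i\notin S$, no request is assigned to $i$, so the outputs agree. On the other hand, the output on $X^{(i)}$ never contains $i$. Therefore $s_i(\theta)=\Pr[i\in S]$. Conditioning on $A_i=a$ and using $\rho_{ii}=0$ gives
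$$s_i(\theta)=\int_0^\infty e^{-a}\prod_{j\ne i}e^{-(a-\theta\rho_{ij})_+}\,da=\mathbb E\Big[\min_{j\in[n]}(\theta\rho_{ij}+A_j)\Big].$$
The last expression is nonnegative, nondecreasing and concave for $\theta\ge0$. The minimizer is almost surely unique, so dominated convergence gives $s_i'(\theta)=\mathbb E[\rho_{i\pi(i)}]$.

To prove (2), let
$$\Phi(r)=\sum_j(r-\rho_{ij})_+,\qquad H(r)=\sum_{j:\,\rho_{ij}\le r}\rho_{ij}.$$
Integrating over the value $\theta r$ of the minimum gives $\Pr[\pi(i)=j]=\theta\int_{\rho_{ij}}^\infty e^{-\theta\Phi(r)}dr$. Consequently,
$$s_i'(\theta)=\theta\int_0^\infty H(r)e^{-\theta\Phi(r)}\,dr.$$
We split this integral at $\theta=1$ according to the value of $\Phi$.

If $\Phi(r)\le Q$ and $1\le\theta\le1+1/Q$, then $\theta e^{-\theta\Phi(r)}\ge e^{-1}e^{-\Phi(r)}$. Integrating over these $\theta$, which lie in $[1,2]$, gives
$$\int_{\Phi\le Q}He^{-\Phi}\le eQ\big(s_i(2)-s_i(1)\big).$$
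For the other part,
$$\int_{\Phi>Q}He^{-\Phi}\le e^{-Q/2}\int_0^\infty He^{-\Phi/2}=2e^{-Q/2}s_i'(\tfrac12)\le4e^{-Q/2}s_i(1).$$
The last step uses $s_i'(\frac12)\le2(s_i(\frac12)-s_i(0))\le2s_i(1)$, which follows from concavity and monotonicity. ∎

*Proof of Lemma 4.3.* Define
$$\nu(r)=1+|\{j:a_j<r\}|,\qquad \psi(r)=\int_r^\infty e^{-\int_r^u\nu}\,du,\qquad P(r)=\prod_j\big(1-(r-a_j)_+\big).$$
The right-hand side of the lemma is $\psi(0)$. Since $\nu$ is nondecreasing, $\nu\psi\le1$. At all but finitely many $r\in(0,1)$, we have $\psi'=\nu\psi-1$ and
$$-P'(r)=P(r)\sum_{j:\,a_j<r}\frac1{1-r+a_j}\le P(r)\,\frac{\nu(r)-1}{1-r}.$$
Therefore
$$-\frac{d}{dr}\big[(1-r)P\psi\big]\le P\big[\psi+(\nu-1)\psi+(1-r)(1-\nu\psi)\big]\le P.$$
Integrating over $[0,1]$ gives $\psi(0)\le\int_0^1P$. ∎

## C Proofs for Section 5

*Proof of Lemma 5.2.* First let $\tau=n$. Fix a cluster with center $c$, and let $\ell_c$ be the sum of $d(x,c)$ over its requests.

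Condition on a history before time $t$ in which no request of this cluster has been selected. Let $Y$ be its requests that have not yet arrived. Put $\varphi(x)=\min\{d(x,F),f(x)\}$ and $p(x)=\varphi(x)/f(x)$. Both $\varphi$ and $f$ are $1$-Lipschitz. Hence, for $x,y\in Y$,
$$p(x)f(y)\le\varphi(x)+d(x,y)\le p(y)f(y)+2d(x,y).$$
Multiplying by $p(y)$ gives $(p(x)-p(y))\varphi(y)\le2p(y)d(x,y)$. With $\kappa(x,y)=\min\{\varphi(y),d(x,y)\}$, we obtain
$$p(x)\kappa(x,y)\le p(y)d(x,y)+(p(x)-p(y))_+\varphi(y)\le3p(y)d(x,y).$$
We also have $p(x)\kappa(x,y)\le p(x)d(x,y)$. By the triangle inequality,
$$p(x)\kappa(x,y)\le\min\{p(x),3p(y)\}\big(d(x,c)+d(y,c)\big)\le3p(y)d(x,c)+p(x)d(y,c).$$
Summing over $x,y\in Y$ yields
$$\sum_{x\in Y}p(x)\sum_{y\in Y}\kappa(x,y)\le4\ell_c\sum_{x\in Y}p(x).\tag{6}$$

Request $x\in Y$ arrives at time $t$ and is selected with probability $p(x)/(n-t+1)$. In that event, the late requests of the cluster contribute at most $\sum_{y\in Y}\kappa(x,y)$, since $F$ only grows.

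Let $E_t$ be the event that the first selection in the cluster occurs at time $t$. By (6), the expected late contribution of the cluster on $E_t$ is at most $4\ell_c\Pr[E_t]$. Summing over $t$ and over the clusters gives $4\,\ell(C,X)$.

For general $\tau$, condition on the set of the first $\tau$ requests. They arrive in uniformly random order, so the bound just proved applies to them. The first claim follows from $\mathbb E\,\ell(C,X_\tau)=\tau\ell(C,X)/n$.

Finally, the expected sum of $\varphi_t$ over requests that are not late equals the expected sum of $f(v_t)$ over *selected* requests that are not late. Each cluster has at most one such request, and it satisfies $f(v_t)\le\lambda+|c|+\ell_c$. Adding the late contribution proves the second claim. ∎

*Proof of Lemma 5.3.* We use two facts from Hoeffding (1963). If $\xi$ is hypergeometric with $q$ draws, then for all $\epsilon,u>0$,
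$$\Pr[\xi\le\mathbb E\xi-\epsilon q]\le e^{-2\epsilon^2q},\qquad \mathbb E[e^{-u\xi}]\le\exp\big(-(1-e^{-u})\,\mathbb E\xi\big).$$
The second follows from his convex comparison with sampling with replacement.

Drop the index $c$, and let $q_j=a_j+b_j$. Given $q_j$, the count $a_j$ is hypergeometric with $q_j$ draws and mean at least $q_j/2$. The event $b_j>2a_j$ is the event $a_j<q_j/3$, so its conditional probability is at most $e^{-q_j/18}$.

The count $q_j$ is itself hypergeometric. Write $\mu_j$ for its mean. Since $qe^{-q/36}\le14$ and $1-e^{-1/36}\ge1/37$,
$$\mathbb E[(b_j-2a_j)_+]\le\mathbb E[q_je^{-q_j/18}]\le\min\{\mu_j,\ 14e^{-\mu_j/37}\}.$$
If the cluster has $n_c$ requests, then $2^jn_c/n\le\mu_j\le2^{j+1}n_c/n$. Use the first bound when $2^jn_c\le n$ and the second otherwise. Both resulting sums are $O(1)$. ∎

## D Proof for Section 6

*Proof of Proposition 6.2.* Let $s=k-h+1$, and take the uniform metric on $N=k+s$ points, so that $N-h=2s-1$. Draw $n$ requests independently and uniformly. Given their multiset, they are in random order, so any random-order guarantee applies to this distribution. Every online algorithm pays at least $s/N$ per request in expectation.

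Split the sequence greedily into maximal phases with at most $h$ distinct points. The phase lengths are i.i.d. with mean
$$\sum_{i=1}^h\frac{N}{N-i}\ge N\ln\frac{N}{N-h}.$$
After an initial cost of at most $h$, an offline schedule can keep its servers on distinct points and pay at most $N-h$ per phase. Alternatively, by moving only on a miss, it pays $(N-h)/N$ per request in expectation. Letting $n\to\infty$, the ratio is at least
$$\frac{s}{2s-1}\max\Big\{1,\ \ln\frac{k+s}{2s-1}\Big\}=\Omega(L(h,k)).\qquad∎$$
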